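# Reduction of Local Search to Saddle-Point Problems with Five Multipliers

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider maximizing a sum of quadratic functions of single bounded variables, subject to $M$ linear resource constraints. We prove that finding a local maximum is PLS-complete for every fixed $M\ge5$, when the data are written in binary. In the hard programs, the local maxima are exactly the points supported by local saddle-points of the Arrow–Hurwicz modified Lagrangian with a large exponent. For $M=1$ a polynomial algorithm is known. The cases $M=2,3,4$ are left open.

## I. Introduction

**I.1.** We study the additive program

$$
\text{maximize } f(x)=\sum_{n=1}^N f_n(x_n)\quad\text{subject to}\quad h_m(x)=\sum_{n=1}^N a_{mn}x_n\le 1\ \ (m=1,\dots,M),\qquad x\in[0,1]^N. \tag{1}
$$

Each $f_n$ is a polynomial of degree at most two, and the $a_{mn}$ are non-negative. All data are rational and written in binary. A *local maximum* is a feasible point at least as good as all nearby feasible points. For $\eta\ge0$ put

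$$
\phi_\eta(x,y)=f(x)+\sum_{m=1}^M y_m\bigl(1-h_m(x)^{1+\eta}\bigr). \tag{2}
$$

A pair $\bar x\in[0,1]^N$, $\bar y\ge0$ is a *local saddle-point* if

$$
\phi_\eta(x,\bar y)\le\phi_\eta(\bar x,\bar y)\le\phi_\eta(\bar x,y) \tag{3}
$$

for all $y\ge0$ and all $x\in[0,1]^N$ near $\bar x$.

**I.2.** Two classical results connect maxima with saddle-points.

A. (Kuhn and Tucker [2].) If $f$ is concave, every maximum belongs to a global saddle-point of the ordinary Lagrangian $\phi_0$.

B. (Arrow and Hurwicz [1].) Without concavity, a maximum satisfying three regularity conditions still belongs to a local saddle-point, once the constraints are transformed as in (2) with large exponents.

Conversely, (3) always makes $\bar x$ a local maximum. The right inequality forces feasibility and $\phi_\eta(\bar x,\bar y)=f(\bar x)$. The left one then gives $f(x)\le\phi_\eta(x,\bar y)\le f(\bar x)$ for nearby feasible $x$.

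**I.3. Economic interpretation.** In the terms of Koopmans [3] and of [1], manager $n$ chooses the level $x_n$ of one activity, and custodian $m$ prices one primary commodity. A strictly convex $f_n$ represents increasing returns.

Arrow and Hurwicz wanted saddle-points because an adjustment process could be aimed at them. To cover increasing returns they settled for local optimality. We ask whether this concession makes the problem tractable.

The most favorable case is that of many activities and few commodities. There the duality gap is bounded by $M+1$ times the largest non-concavity of a single activity, whatever $N$ may be [4, 5]. Moreover, at a local maximum at most $M$ activities with increasing returns operate strictly between their bounds. One might therefore expect a polynomial algorithm for each fixed $M$.

**I.4. Earlier results on computation.** For $M=1$ this expectation is correct. Although global maximization is NP-hard, Moré and Vavasis [6] find a local maximum in $O(N\log N)$ operations when all $f_n$ are strictly convex. Vavasis [7] does so in $O(N\log^2N)$ operations for arbitrary quadratics. A quadratic whose Hessian has fixed rank can even be maximized globally over a box in polynomial time [8].

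The known negative results concern unrestricted quadratics.

- Local maximization over a polytope is NP-hard [9].
- Over a box it is PLS-hard, as follows from the result on local maximum cuts in [10]. See also [11] on second-order stationary points.
- Finding a Kuhn–Tucker point over a box is complete for the class CLS [12].

Putting a general quadratic into the form (1) takes a number of constraints that grows with the dimension. We know of no earlier result that settles local maximization in (1) for any fixed $M\ge2$.

**I.5. The result.** The class PLS [13] consists of the search problems that reduce in polynomial time to the following one.

> LOCALOPT. Given Boolean circuits computing a map $S$ from the binary strings of some length to themselves, and a non-negative integer $\mathrm{val}(w)$ for each string $w$, find $w$ with $\mathrm{val}(S(w))\le \mathrm{val}(w)$.

A polynomial algorithm for a PLS-complete problem would give one for every problem in the class.

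We prove that **for every fixed $M\ge5$, finding a local maximum of (1) is PLS-complete.** Hardness holds even if all $a_{mn}$ are positive, all $f_n$ are increasing, and all but five of them are convex. It applies equally to finding a local saddle-point of (2) with an exponent of one's choice, although such saddle-points exist in the programs we construct. We also obtain PLS-hardness for quadratics on a box whose Hessian is a diagonal matrix plus a matrix of rank at most five.

## II. The Reduction

**II.1.** There are four theorems. Theorem 1 is preparatory: it expresses a computation through three affine forms. Theorem 2 turns these forms into a quadratic function, and Theorem 3 puts that function into the form (1). Theorem 4 supplies the matching upper bound.

The construction has two blocks of variables, a *leader* and a *follower*. The leader holds a state of the computation and is paid its value. The follower is drawn, by much smaller payments, to the next state. If that state is worth more, the blocks exchange roles.

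Alternating two copies of a circuit is a device of Krentel [14], also used in [10]. Writing many equations as the digits of one number is familiar from the subset-sum problem, and is used for local search in [15].

The obstacle particular to (1) is that its variables are continuous. A minute change in one variable can repair a digit equation fraudulently, so fractional values must be penalized heavily. Such a penalty would also stop the follower from moving. We cancel the penalty exactly along certain edges of the cube, for the follower only, and arrange the computation so that those edges always suffice.

**II.2. Notation.** A *form* is an affine function with integer coefficients. The symbols $\mathbf 0$ and $\mathbf 1$ denote constant vectors.

(N.1) $\omega(t)=t(1-t)$ and $t_+=\max(t,0)$, for real $t$.

(N.2) A *block* is a vector $x=(x^+,x^-)\in[0,1]^k\times[0,1]^k$. Its $2k$ coordinates are called *switches*, and a typical one is written $x_r$. A switch is *fractional* if it is neither 0 nor 1.

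(N.3) $\xi_i(x)=1+x_i^+-x_i^-$, and $W(x)=\sum_{i=1}^k(x_i^++x_i^--1)$.

(N.4) $[s]=(s,\mathbf 1-s)$ for $s\in\{0,1\}^k$. Thus $\xi([s])=2s$ and $W([s])=0$.

(N.5) $\Omega(x)=\omega(W(x))-\sum_r\omega(x_r)$. Hence

$$
\partial\Omega/\partial x_r=2\bigl(x_r-W(x)\bigr). \tag{4}
$$

A switch is *free* if $x_r=W(x)$.

### II.3.1. Theorem 1

*From an instance of LOCALOPT one can compute in polynomial time an integer $k$, forms $U,V,T$ on $\mathbb R^k$, and positive integers $c_i,\theta_i$ $(1\le i\le k)$ with the following properties. Call $s\in\{0,1\}^k$ admissible if $U(s)=0$. Each admissible $s$ has an admissible successor $s^*$, and:*

*(a) $U(\mathbf 0)=0$, $U(\mathbf 1)=-1$, and $U\ne1$ on $\{0,1\}^k$.*

*(b) From an admissible $s$ with $V(s^*)\le V(s)$, a solution of the instance can be read off in polynomial time.*

*(c) For every admissible $s$, every $\xi\in\{0,1,2\}^k$ and every $i$, the number*

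$$
E_i(s,\xi)=T(s)-\theta_i-\sum_{h\ne i}c_h\xi_h
$$

*satisfies $|E_i(s,\xi)|>c_i/2$.*

*(d) If in addition $\xi_h=2s_h^*$ for all $h<i$, then $E_i(s,\xi)>0$ if and only if $s_i^*=1$.*

### II.3.2. Proof of Theorem 1

**A. Transcripts.** Compute $S$ and $\mathrm{val}$ by one circuit with $G\ge1$ two-input AND gates, allowing negations on the wires. Append a second copy of the circuit whose input is $S(w)$. This gives $2G$ gates, numbered in order of evaluation. For each gate, record both the AND and the exclusive OR of its inputs. For $G\le j\le2G$ define the transcript

$$
\tau_j(w)=(1,\ w,\ \mathbf 1-w,\ \mathrm{and}_1,\mathrm{xor}_1,\dots,\mathrm{and}_j,\mathrm{xor}_j).
$$

For a general vector of this format, denote the first three parts by $\chi,w,\bar w$. Write the negation of a wire $b$ as $\chi-b$. The sum of the two inputs of gate $g$ is then a homogeneous form $\ell_g$ in earlier coordinates. Consider the equations

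$$
w_i+\bar w_i=\chi\quad\text{for all }i,\qquad 2\,\mathrm{and}_g+\mathrm{xor}_g=\ell_g\quad(g\le j). \tag{5}
$$

By induction on $g$, their 0–1 solutions are the transcripts (if $\chi=1$) and the zero vector (if $\chi=0$).

The number $\mathrm{val}(w)$ is a homogeneous form in $\tau_j(w)$. There is also an integer linear map $\Sigma$ with $\Sigma\tau_{2G}(w)=\tau_G(S(w))$.

**B. Configurations.** The configuration $(j,w)$ is the list of slots $Y^G,\dots,Y^{2G}$ in which $Y^j=\tau_j(w)$ and all other slots are zero. Let $\chi_j$ be the first coordinate of $Y^j$. The configurations are exactly the 0–1 lists that satisfy (5) in every slot together with

$$
\sum_j\chi_j=1. \tag{6}
$$

The successor of $(j,w)$ is $(j+1,w)$ if $j<2G$, and $(G,S(w))$ if $j=2G$.

The quantity $V=(G+1)\mathrm{val}(w)+j$ is a form in the list. It rises by 1 in a step of the first kind. In a step of the second kind it changes by

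$$
(G+1)\bigl(\mathrm{val}(S(w))-\mathrm{val}(w)\bigr)-G.
$$

So $V$ fails to rise only when $w$ solves LOCALOPT.

**C. Stored bits.** For $j>G$ put $\chi_{<j}=\sum_{G<j'<j}\chi_{j'}$. In place of the last two coordinates of $Y^j$ we store

$$
\mathrm{and}_j+\chi_{<j}\quad(\text{the carry bit of slot } j),\qquad \mathrm{xor}_j+\chi_{<j}\quad(\text{the sum bit of slot } j).
$$

All other coordinates are stored as they are, and are called *copy bits*. The list is an integer affine function of the stored vector, and every configuration is stored as a 0–1 vector.

Conversely, suppose a stored 0–1 vector satisfies (5) and (6). If $\chi_{<j}=0$, then slot $j$ is a 0–1 vector. If $\chi_{<j}=1$, then $\chi_j=0$, so all copy bits of that slot vanish. Its last two coordinates lie in $\{0,-1\}$ and satisfy $2\,\mathrm{and}_j+\mathrm{xor}_j=0$, so they vanish too. The vector therefore represents a configuration.

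The copy bits of the successor are forms in the present stored vector. Those of slot $j>G$ make up the present $Y^{j-1}$, and those of slot $G$ make up $\Sigma Y^{2G}$.

Now complement the copy bits that equal 1 in the configuration $(G,\mathbf 0)$, so that this configuration is stored as $\mathbf 0$. Weight the equations (5) and (6) by successive powers of a sufficiently large integer and add them. The result is one form $U_0$ whose 0–1 zeros are exactly the stored configurations.

Finally add one more copy bit $s_{\rm e}$, always zero in the successor, and put

$$
U=3\bigl(U_0-s_{\rm e}\,U_0(\mathbf 1)\bigr)-s_{\rm e}.
$$

Since $U\equiv-s_{\rm e}\pmod 3$, the value 1 does not occur, and $U=0$ means $s_{\rm e}=0=U_0$. Also $U(\mathbf 0)=0$ and $U(\mathbf 1)=-1$. This proves (a), and B gives (b).

**D. Weights.** Number the $k$ stored bits with the copy bits first. They are followed by the carry bit and then the sum bit of each slot $G+1,\dots,2G$, in this order. Put $\kappa_i=100^{k-i}$ and $T(s)=\sum_i\kappa_it_i(s)$, with the following choices.

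| bit $i$ | form $t_i(s)$ | its values for admissible $s$ | $c_i$ | $\theta_i$ |
|---|---|---|---|---|
| copy | $2s_i^*$ | $0,2$ | $\kappa_i$ | $\kappa_i$ |
| carry of slot $j$ | $\chi_{j-1}+4\ell_j(Y^{j-1})$ | $0,1,5,9$ | $3\kappa_i$ | $7\kappa_i$ |
| sum of slot $j$ | $0$ | $0$ | $\kappa_i$ | $4\kappa_{i-1}$ |

A carry bit has $t_i\neq0$ exactly when its slot is the occupied one in $s^*$.

Fix $s,\xi,i$ and write $E_i=\sum_h\kappa_he_h$ as follows.

- For $h\ne i$ take $e_h=t_h-(c_h/\kappa_h)\xi_h$. If $i$ is a sum bit, subtract a further 4 from $e_{i-1}$.
- Take $e_i=t_i-1$, $t_i-7$ or $0$ according as $i$ is a copy, carry or sum bit.

All $e_h$ are integers of absolute value at most 10. If $e_h$ is the first non-zero one, then $E_i$ has its sign, and

$$
|E_i|\ge\kappa_h\bigl(|e_h|-10/99\bigr). \tag{7}
$$

For a copy bit, $e_i=\pm1$. For a carry bit, $e_i\in\{-7,-6,-2,2\}$. For a sum bit, $e_{i-1}\ne0$, because 4 is not the difference of an element of $\{0,1,5,9\}$ and an element of $\{0,3,6\}$. In every case the first non-zero coefficient occurs at or before $i$, and (7) gives (c).

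For (d), suppose that all bits before $i$ are correct.

- *Copy bits.* The preceding coefficients vanish, and $e_i=2s_i^*-1$.
- *Slots before the one occupied in $s^*$.* (If slot $G$ is the occupied one, this case covers all slots $j>G$.) The first non-zero coefficient is $-7$ for a carry bit and $-4$ for a sum bit. Both bits are 0 in $s^*$.
- *The occupied slot.* According as $\ell_j=0,1,2$, the first non-zero coefficient is $-6,-2,2$ for the carry bit and $-3,1,-1$ for the sum bit. These signs give the AND and the exclusive OR.
- *Later slots.* The first non-zero coefficient stands at the carry bit of the occupied slot and equals $1$, $5$ or $3$. Both bits are 1 in $s^*$, since there $\chi_{<j}=1$.

This proves (d). ∎

### II.3.3. Theorem 2

*From an instance of LOCALOPT one can compute in polynomial time a box and a rational quadratic function $F$ on it such that:*

*(a) $F$ is a sum of quadratic polynomials in single coordinates and of five quadratic polynomials, each in one affine function. In particular, its Hessian is a diagonal matrix plus a matrix of rank at most five.*

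*(b) At every local maximum, a designated set of coordinates takes values in $\{0,1\}$, and these values yield a solution of the instance in polynomial time.*

*(c) $F$ has finitely many local maxima.*

### II.3.4. Definition of $F$

Take the data of Theorem 1. For a block $x$, let $V(x)$ and $T(x)$ mean $V(x^+)$ and $T(x^+)$. Put

$$
\bar U(x)=U(x^+)+\bigl(2+\max_{[0,1]^k}|U|\bigr)\sum_{i=1}^k2^i(x_i^++x_i^--1).
$$

Then $\bar U([s])=U(s)$, and $|\bar U|\ge2$ at all other 0–1 blocks. So on 0–1 blocks $\bar U$ never equals 1, and it vanishes only at the blocks $[s]$ with $s$ admissible.

The variables of $F$ are two blocks $x^0,x^1$, four slacks $u_0,v_0,u_1,v_1\in[0,D]$, and a number $\lambda\in[0,1]$. For $\alpha=0,1$ define

$$
\begin{aligned}
R_\alpha&=C\,\bar U(x^\alpha)+T(x^\alpha)-\sum_ic_i\,\xi_i(x^{1-\alpha}),\\
z_\alpha&=R_\alpha+u_\alpha-v_\alpha,\\
P_\alpha&=K\,V(x^\alpha)-\Lambda\,W(x^\alpha)-\mu(u_\alpha+v_\alpha).
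\end{aligned}
$$

Further put

$$
\psi(x)=\sum_i\Bigl(c_i^2\bigl(\omega(x_i^+)+\omega(x_i^-)\bigr)+2c_i(\theta_i-c_i)\,\xi_i(x)\Bigr),
$$

$$
\Gamma=-\sum_{\alpha=0,1}\bigl(z_\alpha^2+\delta(u_\alpha+v_\alpha)+\psi(x^\alpha)\bigr).
$$

The function is

$$
F=L\bigl(\Omega(x^0)+\Omega(x^1)\bigr)+\Gamma+\lambda P_1+(1-\lambda)P_0-\omega(\lambda)+\gamma(P_1-P_0)^2. \tag{8}
$$

The positive constants are chosen in the following order. Maxima of $|T|$ and $|V|$ are taken over $[0,1]^k$.

1. $\rho=\max|T|+2\sum_ic_i+\max_i\theta_i$, $\ \mu=8\rho$, and $K=\mu\rho+2$.
2. $C=2K\max|V|+2\rho+\mu+2$.
3. $D>1$ exceeds $|R_\alpha|$ for all pairs of blocks, and also exceeds the absolute value of each coefficient of $R_\alpha$. Put $\delta=1/(8D)$.
4. $\Lambda>1+|\partial\Gamma/\partial x_r^\alpha|+K|\partial V/\partial x_r|$ throughout the box, for every switch.
5. $\gamma<\mu^{-2}$ is so small that every first partial derivative of $\gamma(P_1-P_0)^2$ has absolute value at most $\delta/2$ on the box.
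6. $L$ exceeds the absolute value of every first and second partial derivative, on the box, of the sum of the terms of (8) that do not contain $L$.

Each requirement asks only for bounds on finitely many known affine functions over a box. So the constants have polynomial length and can be computed in polynomial time. We shall use repeatedly that

$$
|R_\alpha-C\,\bar U(x^\alpha)|\le\rho. \tag{9}
$$

### II.3.5. Proof of Theorem 2

Put $q=\lambda+2\gamma(P_1-P_0)$. Then

$$
\lambda P_1+(1-\lambda)P_0+\gamma(P_1-P_0)^2=P_0+\frac{q^2-\lambda^2}{4\gamma}.
$$

Since $P_0$ is affine, (a) holds with the five affine functions

$$
W(x^0),\quad W(x^1),\quad z_0,\quad z_1,\quad q. \tag{10}
$$

Now fix a local maximum of $F$.

**A. There is a leader.** $F$ is strictly convex in $\lambda$, so $\lambda\in\{0,1\}$. The function is unchanged if the indices 0 and 1 are exchanged and $\lambda$ is replaced by $1-\lambda$. We may therefore assume $\lambda=1$. Call $x^1$ the leader and $x^0$ the follower.

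**B. Each block is either a 0–1 vector with $W\in\{0,1\}$, or has exactly one fractional switch, which is free.**

Suppose two switches of one block are fractional. Raise one and lower the other at unit speed. This leaves $W$ constant, so the second derivative of $L\Omega$ is $4L$. By the choice of $L$, the second derivative of $F$ is positive. This is impossible, since both directions of the motion are feasible.

Suppose $x_r$ is the only fractional switch. Then $x_r-W$ is an integer. If it were non-zero, (4) and the choice of $L$ would give $\partial F/\partial x_r\ne0$. So the switch is free.

Suppose no switch is fractional. If $W\ge2$, some switch equals 1, and by (4) lowering it increases $F$. If $W\le-1$, some switch equals 0, and raising it increases $F$. Hence $W\in\{0,1\}$.

**C. The slacks.** We have

$$
\partial F/\partial u_\alpha=-2z_\alpha-\pi_\alpha,\qquad \partial F/\partial v_\alpha=2z_\alpha-\pi_\alpha,
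$$

where

$$
\pi_0=\delta-2\gamma\mu(P_1-P_0),\qquad \pi_1=\mu+\delta+2\gamma\mu(P_1-P_0).
$$

By the choice of $\gamma$,

$$
0<\pi_0\le2\delta,\qquad \mu\le\pi_1\le2\mu.
$$

If $u_\alpha>0$, then $z_\alpha\le-\pi_\alpha/2$, which forces $v_\alpha=0$. Then $R_\alpha+u_\alpha<0$, so $u_\alpha<D$ and therefore $z_\alpha=-\pi_\alpha/2$. The case $v_\alpha>0$ is symmetric. If both slacks vanish, then $|R_\alpha|\le\pi_\alpha/2$. In all cases,

$$
z_\alpha\text{ is the point of }[-\pi_\alpha/2,\ \pi_\alpha/2]\text{ nearest to }R_\alpha,\qquad u_\alpha+v_\alpha=\bigl(|R_\alpha|-\pi_\alpha/2\bigr)_+. \tag{11}
$$

**D. The leader is a 0–1 vector with $W(x^1)=0$.**

Otherwise B provides a free switch of $x^1$ with a positive value. The derivative of $\Omega$ in that switch is zero. The derivative of $F$ is then negative by the choice of $\Lambda$, a contradiction.

**E. The follower is determined by the leader.** We claim that

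$$
x^0=\begin{cases}[s^*]&\text{if }x^1=[s]\text{ with } s\text{ admissible},\\ [\mathbf 0]&\text{if }\bar U(x^1)\le-1,\\ [\mathbf 1]&\text{if }\bar U(x^1)\ge2.\end{cases} \tag{12}
$$

By D these cases are exhaustive.

Consider a free switch of the follower, belonging to bit $i$. Write $\xi_i(x^0)=t+t'$, where $t$ is the contribution of this switch (either $x_i^+$ or $1-x_i^-$) and $t'$ is that of its partner. By B, all other switches of the follower are 0 or 1.

In $\partial F/\partial t$, the term $L\Omega$ contributes nothing. Neither does $(1-\lambda)P_0$. The term $-z_0^2$ contributes at most $\pi_0D\le1/4$ in absolute value, and the term with $\gamma$ at most $\delta/2$. So $\partial F/\partial t$ differs by less than $1/2$ from

$$
\frac{\partial}{\partial t}\bigl(-z_1^2-\psi(x^0)\bigr)=2c_i\Bigl(z_1-\theta_i+c_i\bigl(t+\tfrac12\bigr)\Bigr). \tag{13}
$$

In the first case of (12), relations (9) and (11) give $z_1=R_1$. Then (13) equals

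$$
2c_i\Bigl(E_i\bigl(s,\xi(x^0)\bigr)+c_i\bigl(\tfrac12-t'\bigr)\Bigr).
$$

Here $E_i$ does not involve $\xi_i$, so Theorem 1(c) applies. The expression is therefore a non-zero integer with the sign of $E_i$.

In the other two cases, (9) and (11) show that $z_1$ has the sign of $\bar U(x^1)$ and that $|z_1|\ge4\rho$. Then (13) has that sign too, and absolute value at least 1.

Thus $\partial F/\partial t\ne0$ at every free switch. By B, the follower has no fractional switch.

Define $b\in\{0,1\}^k$ as follows. In the first case let $b_i=1$ exactly when $E_i(s,\xi(x^0))>0$. In the second case let $b=\mathbf 0$, and in the third let $b=\mathbf 1$. We have shown that $F$ increases when any free switch that differs from its value in $[b]$ is moved toward that value.

If $x^0\ne[b]$, such a switch exists, because $W([b])=0$:

- When $W(x^0)=0$, the two vectors have equally many ones. So some switch is 0 in $x^0$ and 1 in $[b]$, and it is free.
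- When $W(x^0)=1$, some switch is 1 in $x^0$ and 0 in $[b]$, and it is free.

Hence $x^0=[b]$. In the first case this gives $\xi(x^0)=2b$, and Theorem 1(d) yields $b_i=s_i^*$ by induction on $i$. This proves (12).

**F. The leader holds a solution.** Since $\lambda=1$ at a local maximum,

$$
0\le\partial F/\partial\lambda=P_1-P_0+1. \tag{14}
$$

By D and E, both blocks have $W=0$.

Suppose that $\bar U(x^1)\ne0$. By (12) and Theorem 1(a), $|\bar U(x^0)|\le|\bar U(x^1)|-1$. By (9) and (11),

$$
u_1+v_1\ge C|\bar U(x^1)|-\rho-\mu,\qquad u_0+v_0\le C|\bar U(x^0)|+\rho.
$$

Consequently

$$
P_1-P_0+1\le2K\max|V|+1-\mu(C-2\rho-\mu)<0,
$$

contrary to (14).

So $x^1=[s]$ with $s$ admissible, and $x^0=[s^*]$. Now $u_1+v_1=0$ and $u_0+v_0\le\rho$. Therefore (14) gives

$$
K\bigl(V(s^*)-V(s)\bigr)\le\mu\rho+1<K.
$$

Since $V(s)$ and $V(s^*)$ are integers, $V(s^*)\le V(s)$. Theorem 1(b) now proves (b), the designated coordinates being $\lambda$ and the switches.

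**G. Finiteness.** There are finitely many choices of $\lambda$ and the switches. Fix one, again with $\lambda=1$. Then $u_1=v_1=0$.

The second relation of (11), for $\alpha=0$, is a fixed-point equation in $u_0+v_0$. Its right side depends on this sum through $\pi_0$, with Lipschitz constant $\gamma\mu^2<1$. So the sum is determined. The sign of $R_0$ determines which of the two slacks may be positive. This proves (c). ∎

### II.3.6. Theorem 3

*From an instance of LOCALOPT one can compute in polynomial time a program (1) with $M=5$ such that:*

*(a) All $a_{mn}$ are positive, all $f_n$ are strictly increasing on $[0,1]$, and all but five of the $f_n$ are convex.*

*(b) For all sufficiently large $\eta$, the local maxima are exactly the $x$-components of the local saddle-points of $\phi_\eta$.*

*(c) A solution of the instance can be obtained in polynomial time from any rational point at distance less than $1/2$, in the maximum norm, from a local maximum.*

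*Proof.* **A. Five equations.** Introduce one new variable for each function in (10), and require it to equal that function. Give each new variable an interval that extends at least 1 beyond the range of its function on either side. Then $F$ becomes a sum $\tilde F$ of quadratics in single variables, and the local maxima correspond.

The only strictly concave terms are those in $\lambda$ and in the variables for $W(x^0),W(x^1),z_0,z_1$.

Rescale all intervals to $[0,1]$ and write the equations as $Ax=\beta$. No column of $A$ is zero, and the five new columns form a non-singular matrix.

**B. Positive coefficients.** For a sufficiently large integer $B$, the row $\nu=(1,B,\dots,B^4)$ makes every entry of $\nu A$ non-zero. Replace $x_n$ by $1-x_n$ wherever that entry is negative. We may then assume $\nu A>0$.

Multiply the equations by the non-singular matrix $I+t\mathbf 1\nu$, with $t>0$ so large that all coefficients become positive. The right sides are then positive, because the system has a non-zero solution in the cube. Divide each equation by its right side. We obtain an equivalent system $h(x)=\mathbf 1$ with positive rows $a_1,\dots,a_5$.

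**C. Inequalities.** Consider (1) with $f=\tilde F+H\sum_mh_m$. For large $H$ every $f_n$ is strictly increasing, so (a) holds.

Let $\bar x$ be a local maximum. Since the constraints are linear, there are multipliers $p_m\ge0$ with $p_m(1-h_m(\bar x))=0$ and

$$
\Bigl(\nabla\tilde F(\bar x)+\sum_m(H-p_m)a_m\Bigr)\cdot(x-\bar x)\le0\qquad\text{for all }x\in[0,1]^N. \tag{15}
$$

Taking an $x$ with $h(x)=\mathbf 1$, we get

$$
H\sum_m\bigl(1-h_m(\bar x)\bigr)\le\max_{[0,1]^N}\|\nabla\tilde F\|_1.
$$

For large $H$, each of the five original equations therefore holds with error less than 1. The five new variables are then strictly between their bounds.

In those five coordinates the bracket in (15) vanishes. Their columns are independent, so $|H-p_m|$ is bounded by a computable number that does not depend on $H$. Take $H$ larger than this number as well. Then every $p_m$ is positive, and $h(\bar x)=\mathbf 1$. All these choices have polynomial length.

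On the set $h=\mathbf 1$ we have $f=\tilde F+5H$. So $\bar x$ comes from a local maximum of $F$. The designated coordinates, possibly complemented, are among its coordinates and can be recovered by rounding. This proves (c).

**D. Saddle-points.** By Theorem 2(c) the program has finitely many local maxima. Each is strict, since nearby feasible points of equal value would be local maxima too. Appendix 1 supplies a local saddle-point at each of them for all large $\eta$. The converse was shown in I.2. This proves (b). ∎

### II.3.7. Theorem 4

*Fix $M$.*

*(a) Finding a local maximum of (1) belongs to PLS. It is PLS-complete if $M\ge5$.*

*(b) If all $a_{mn}$ are multiples of $1/\Delta$ for a positive integer $\Delta$, a global maximum can be found in time polynomial in $\Delta$ and the length of the input.*

Hardness for $M=5$ is Theorem 3. For larger $M$, repeat a constraint. Membership in PLS and part (b) use standard methods and are proved in Appendix 2.

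## III. Game-Theoretical and Economic Interpretation

**III.1. The scope of the modified Lagrangian.** In the programs of Theorem 3, the modification (2) achieves everything asked of it in [1]. Every local maximum is supported by five positive multipliers, and no other point is supported. Nevertheless, finding one of these saddle-points is as hard as any problem in PLS. The difficulty lies in reaching the neighborhood in which the local theory applies. By Theorem 3(c), it is already present in deciding which activities to run and which to close.

**III.2. Game interpretation.** Regard $\phi_\eta$ as the payoff of a zero-sum game. One player chooses all activity levels, and the other chooses five price schedules. For large $\eta$, the games of Theorem 3 have local pure equilibria in the sense of (3). Computing one is PLS-hard, even if the solver may choose $\eta$.

**III.3. Economic interpretation: decentralization.** Consider any deterministic adjustment process among the managers and five custodians, whose first $t$ rounds can be simulated in time polynomial in $t$ and the length of the data. The process may use prices, quantities, non-linear tariffs or complete disclosure of technologies.

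Suppose that in every program (1) with $M=5$ it came within distance less than $1/2$ of a local optimum after polynomially many rounds. Then every problem in PLS would be solvable in polynomial time. Unless that is so, a fixed number of primary commodities does not guarantee rapid adjustment under increasing returns.

**III.4. Limits of the result.** We have not settled $M=2,3,4$. Our programs contain five activities with decreasing returns, and we do not know whether these can be removed. The proof uses second-order necessary conditions in steps A and B of II.3.5, so it does not show that Kuhn–Tucker points are hard to find. Finally, the input coefficients have many digits. Theorem 4(b) shows that this is unavoidable, unless all of PLS is solvable in polynomial time.

## Appendix 1

*Let $\bar x$ be a strict local maximum of (1) with $h(\bar x)=\mathbf 1$ and with Kuhn–Tucker multipliers $p_m>0$. Then $(\bar x,\ p/(1+\eta))$ is a local saddle-point of $\phi_\eta$ for all large $\eta$.*

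The regularity conditions of [1] need not hold in our programs, so we give the usual compactness argument directly.

Let $Q$ be the homogeneous quadratic part of $f$, and put $g=\nabla f(\bar x)-\sum_mp_ma_m$. Let $\mathcal D$ be the compact set of unit directions that lead from $\bar x$ into the cube. On $\mathcal D$ we have $g\cdot d\le0$. Hence

$$
\Theta(d)=-g\cdot d+\tfrac14\sum_mp_mh_m(d)^2\ge0.
$$

If $\Theta(d)=0$, then $d$ is a feasible direction and $\nabla f(\bar x)\cdot d=0$. Strictness then gives $Q(d)<0$. By compactness, $Q<\eta\Theta$ on $\mathcal D$ for all large $\eta$.

Fix such an $\eta$ and put $\bar y=p/(1+\eta)$. For small $|\epsilon|$,

$$
(1+\epsilon)^{1+\eta}\ge1+(1+\eta)\bigl(\epsilon+\eta\epsilon^2/4\bigr).
$$

So for all sufficiently small $t\in(0,1/\eta]$ and all $d\in\mathcal D$,

$$
\phi_\eta(\bar x+td,\bar y)-\phi_\eta(\bar x,\bar y)\le t\,g\cdot d+t^2Q(d)-\frac{\eta t^2}{4}\sum_mp_mh_m(d)^2\le t^2\bigl(Q(d)-\eta\Theta(d)\bigr)<0.
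$$

Since $\phi_\eta(\bar x,y)$ does not depend on $y$, (3) follows. ∎

## Appendix 2

We complete the proof of Theorem 4. Add $M$ bounded slack variables, so that the constraints become equations. Call a variable *concave* if its term is strictly concave, and *convex* otherwise. A *pattern* assigns each variable to its lower bound, to its upper bound, or to neither. Together with the equations, a pattern defines an affine subspace. As before, $Q$ is the homogeneous quadratic part of $f$.

**(i) A subroutine.** *Suppose an additive quadratic program has bounded variables, a fixed number of equations, and a fixed number of convex variables. Then it can be solved globally in polynomial time.*

As in [16], work in the space of multipliers. At a Kuhn–Tucker point, each concave variable is an affine function of the multipliers, truncated to its interval. The truncations define at most two hyperplanes per variable in a space of fixed dimension. So the concave variables have only polynomially many possible patterns, and these can be listed. Combine them with all patterns of the convex variables.

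For each pattern, use linear programming to seek a feasible point of its subspace at which the objective is stationary on that subspace. All such points have the same value. A global maximizer is such a point for one of the patterns, so the best point found is optimal.

**(ii) Proof of (b).** Fix the concave variables at their values in a global maximizer. What remains is the maximization of a convex function over a polytope, so a vertex is optimal. At a vertex, at most $M$ variables are strictly between their bounds.

Enumerate the possible sets of these exceptional variables, adding the slacks to each set. The other convex variables are 0 or 1, and their total use of resources takes at most $(\Delta+1)^M$ feasible values. Dynamic programming finds their best assignment for each value. Subroutine (i) then optimizes the remaining variables.

**(iii) Testing local optimality.** Let $x$ be feasible and rational. A feasible direction $d$ is *critical* if $\nabla f(x)\cdot d=0$. By [17], a feasible point of a quadratic program is a local maximum exactly when both of the following hold:

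- no feasible direction has $\nabla f(x)\cdot d>0$;
- no critical direction has $Q(d)>0$.

The first condition is tested by linear programming.

Suppose a critical direction $d$ has $Q(d)>0$. Fix its concave coordinates. Keep its convex coordinates in the same closed orthant, with the same sum of absolute values, and keep the direction critical. This defines a polytope with $M+2$ equations, on which $Q$ is convex. At a best vertex $Q$ is still positive, and at most $M+2$ convex coordinates are non-zero.

So we may enumerate these supports and apply (i) to $Q$ on the critical directions with $|d_n|\le1$. In polynomial time we either certify a local maximum, or find a direction along which a line search gives a better feasible point.

**(iv) Membership in PLS.** Call a pattern *proper* if $f$ is strictly concave on its subspace and the maximizer of $f$ on that subspace is feasible. A subspace consisting of one feasible point is allowed. Properness can be tested in polynomial time, and the maximizer and its value have polynomial length.

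From any rational feasible point we can reach a proper pattern without lowering $f$. Take the pattern of the current point and proceed as follows.

- If its subspace has a direction $d\ne0$ with $Q(d)\ge0$, compute one from the pattern alone. Move to the better end of the feasible segment in that direction.
- Otherwise move toward the maximizer on the subspace, until it is reached or a new bound is met.

Every move except possibly the last puts another variable at a bound. In homogeneous coordinates each move is a linear map whose coefficients have polynomial length. The lengths of the numbers therefore stay polynomial.

Now take the proper patterns as the states of a local search. Value each state by $f$ at its maximizer, scaled and rounded to an integer finely enough to preserve strict inequalities. The initial state is obtained from $x=0$. The neighbor of a state is obtained by applying (iii) and, if a better point is found, the procedure just described. A state with no better neighbor gives a local maximum of (1). ∎
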